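# Density estimation in the multiplicative censoring model: oracle inequalities with leading constant one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density $f$ of a real random variable $X$, in $\mathbb L^2(\mathbb R)$, from $n$ independent copies of $Y=XU$, where $U$ is uniform on $[0,1]$ and independent of $X$. Our estimator satisfies an oracle inequality with leading constant one for every square integrable $f$, with no moment condition. The benchmark is the sum of the exact risks of kernel estimators of the dyadic pieces of $f$, each piece having its own kernel. When $\mathbb EX^2<\infty$, three consequences follow. First, for any admissible kernel, the risk is at most $1+\varepsilon$ times the risk at the best bandwidth, plus $O(1/n)$. Second, it exceeds the best risk $R^*$ over all kernels with monotone Fourier transform by at most $Cn^{-1}r^{4/5}(\log r)^{3/5}$, where $r=e+nR^*$, and no estimator improves this order uniformly. Third, the estimator adaptively attains the exact minimax constant on Sobolev classes with bounded second moment.

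**Keywords.** Aggregation. Heavy tails. Kernel estimators. Multiplicative censoring model. Oracle inequality. Pinsker constant.

**AMS subject classifications.** 62G07, 62N01, 62C20.

## 1. Introduction

Suppose that we observe

$$Y_i=X_iU_i,\qquad i=1,\dots,n,\quad n\ge2. \tag{1}$$

The $2n$ variables on the right are independent, each $U_i$ is uniform on $[0,1]$, and each $X_i$ has the unknown density $f\in\mathbb L^2(\mathbb R)$. The loss is the squared norm $\|\cdot\|^2$ of $\mathbb L^2(\mathbb R)$.

Model (1) goes back to Vardi (1989). Brunel, Comte and Genon-Catalot (2016) introduced the estimators

$$\hat f_h(x)=\frac1n\sum_{i=1}^n\{K_h(Y_i-x)+Y_iK_h'(Y_i-x)\},\qquad K_h=h^{-1}K(\cdot/h). \tag{2}$$

We call $K$ *admissible* if it is even and differentiable, $\int K=1$, and $K,K'\in\mathbb L^1\cap\mathbb L^2$. Their adaptive result (Theorem 2.2 in the version of March 2015) concerns a Goldenshluger–Lepski bandwidth $\hat h$ in a finite grid $\mathcal H_n$. It states that, if $\mathbb EX^8<\infty$,

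$$\mathbb E\|\hat f_{\hat h}-f\|^2\le c\inf_{h\in\mathcal H_n}\big\{\|K\|_1^2\|f-K_h\star f\|^2+V(h)\big\}+\frac{c'}n, \tag{3}$$

where $c$ is a numerical constant and $V(h)$ is a multiple of a variance bound. Thus (3) loses a constant factor and needs eight moments. The family (2) has a limitation of its own: all its members have infinite risk when $\mathbb EX^2=\infty$.

Other methods are available. Abbaszadeh *et al.* (2013) use wavelets on a compact interval. Belomestny *et al.* (2016) and Comte and Dion (2016) select Laguerre projection estimators for nonnegative $X$. Belomestny and Goldenshluger (2020) find pointwise minimax rates for general multiplicative errors. For positive $X$, Brenner Miguel *et al.* (2021) obtain an oracle inequality with leading constant 4 for a Mellin cut-off estimator, in the $\mathbb L^2$-norm weighted by $x$. Other power weights are treated by Brenner Miguel *et al.* (2023). In that approach the unweighted loss requires $\mathbb E(1/Y)<\infty$, which never holds in (1). To our knowledge, neither an oracle inequality with leading constant one nor the exact minimax constant has been published for the density in model (1).

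Results of this type are known in other models. We refer to Pinsker (1980) and Cavalier and Tsybakov (2001) for Gaussian noise, and to Dalelane (2005), Rigollet (2006) and Efromovich (2008) for direct samples. The monotone oracle used below comes from this literature. Model (1) differs in that it is equivariant under dilations rather than translations, and the summands of (2) grow with $|Y_i|$.

We therefore cut $f$ into pieces located at $|x|\approx2^j$ and choose a kernel for each piece. The windows used for cutting are Fourier transforms of compactly supported wavelets. Their decay makes the summands bounded, which removes the moment condition. Their compact spectrum lets us recombine the pieces without increasing the bias. The kernels are chosen by $Q$-aggregation (Dai *et al.* (2012), Bellec (2018)). This device was applied to step functions by Bellec and Tsybakov (2015) and to Gaussian inverse problems by Abramovich *et al.* (2018).

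Section 2 defines the estimator and gives the oracle inequality, which holds for all $f\in\mathbb L^2$. Section 3 assumes $\mathbb EX^2<\infty$. There we improve (3), determine the optimal remainder with respect to the monotone oracle, and compute the minimax constant. Section 4 contains the proofs, and the Appendix recalls the inequalities they use. We treat the density only, not the survival function.

## 2. Local kernel estimation without moment conditions

We write $g^*(t)=\int e^{\mathrm itx}g(x)dx$. A *filter* is an even real function of the frequency $t$. It plays the role of the Fourier transform of a kernel.

### 2.1. Definition of the estimator

Fix a compactly supported orthonormal scaling function $\Phi$ and wavelet $\Psi$ of class $C^2$, such that $\int\Phi=1$ and $\Psi$ has $m\ge2$ vanishing moments. Such pairs exist with $m$ arbitrarily large (Daubechies (1988)). Put

$$T_j=2^j,\qquad w_0=\Phi^*,\qquad w_j(u)=\Psi^*(2u)\ \ (j\ge1),\qquad\chi_j(x)=w_j(x/T_j).$$

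We use only the following properties.

**(W1)** $\sum_{j\ge0}|\chi_j(x)|^2=1$ for all $x$.

**(W2)** For some integer $A\ge1$, each $\chi_j$ is the Fourier transform of an integrable function supported in $[-A,A]$.

**(W3)** For all $l\ge0$, $|w_j^{(l)}(u)|\le c_l(1+|u|)^{-2}$. If $j\ge1$, then also $|w_j^{(l)}(u)|\le c_l|u|^{(m-l)_+}$.

The first follows by telescoping the identity $|\Phi^*(2x)|^2+|\Psi^*(2x)|^2=|\Phi^*(x)|^2$. The others follow from the compact support, the regularity and the vanishing moments.

For a $C^1$ function $\psi$, the mean of $(u\psi(u))'$ over the interval between $0$ and $x$ is $\psi(x)$. Hence

$$\xi_{j,i}(t)=\frac{\partial}{\partial u}\big(u\,w_j(u)e^{\mathrm itu}\big)\Big|_{u=Y_i/T_j}\quad\text{has expectation}\quad\varphi_j(t)=(\chi_jf)^*(t/T_j).$$

Let $\hat\varphi_j=n^{-1}\sum_i\xi_{j,i}$. The kernel estimator of the piece $\chi_jf$ with filter $\lambda$, and its exact risk, are

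$$\hat g_{j,\lambda}(x)=\frac1{2\pi T_j}\int\lambda(t)\hat\varphi_j(t)e^{-\mathrm itx/T_j}dt,\qquad R_j(\lambda)=\mathbb E\|\hat g_{j,\lambda}-\chi_jf\|^2 .$$

Let $\mathcal S$ be the set of compactly supported filters with values in $[0,1]$ that equal $1$ on $(-1,1)$ and are constant on each cell $\{k\le|t|<k+1\}$, $k\in\mathbb N$. Let $\mathcal S_n$ consist of those that vanish for $|t|\ge n$. For $\lambda\in\mathcal S$, set

$$J(\lambda)=\{b\in\mathbb N:\ b\ge2,\ \lambda(b-1)\ne\lambda(b)\},\qquad\Omega(\lambda)=\sum_{b\in J(\lambda)}b^2\log b .$$

Put $p_0=\hat p_0=1$. For $j\ge1$, put $p_j=\mathbb E\min(Y^2/T_j^2,1)$ and let $\hat p_j$ be its empirical version. The cross-validation criterion and the penalty are

$$\Gamma_j(\lambda)=\frac1{2\pi}\int\Big\{\lambda^2|\hat\varphi_j|^2-\frac{2\lambda}{n(n-1)}\sum_{i\ne k}\xi_{j,i}\overline{\xi_{j,k}}\Big\}dt,$$

$$\mathrm{pen}_j(\lambda)=\sum_{b\in J(\lambda)}\hat\omega_j(b),\qquad\hat\omega_j(b)=\kappa\Big(\hat p_j+\frac{b\log b}n\Big)\frac{b^2\log b}n .$$

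For a probability measure $Q$ on the cube $\mathcal S_n\simeq[0,1]^{n-1}$, write $\lambda_Q=\int\lambda\,dQ(\lambda)$. Let $\hat Q_j$ minimize

$$\tfrac12\Gamma_j(\lambda_Q)+\int\big\{\tfrac12\Gamma_j(\lambda)+\mathrm{pen}_j(\lambda)\big\}dQ(\lambda). \tag{4}$$

This functional is lower semicontinuous on a weakly compact set, and we fix a measurable minimizer. The estimator is

$$\tilde f=\mathrm{Re}\sum_{j\ge0}\overline{\chi_j}\,\tilde g_j,\qquad\tilde g_j=\hat g_{j,\lambda_{\hat Q_j}} .$$

The series converges in $\mathbb L^2$, because (W3) gives $\|\tilde g_j\|^2=O(n^3/T_j)$.

### 2.2. The oracle inequality

**Theorem 2.1.** *There are constants $\kappa_0$ and $c$, depending only on $(\Phi,\Psi)$, such that for all $\kappa\ge\kappa_0$, all $n\ge2$ and every density $f\in\mathbb L^2(\mathbb R)$,*

$$\mathbb E\|\tilde f-f\|^2\le\sum_{j\ge0}\ \inf_{\lambda\in\mathcal S}\Big\{R_j(\lambda)+c\kappa\,\frac{p_j\,\Omega(\lambda)}{nT_j}\Big\}+\frac cn . \tag{5}$$

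A cut-off at frequency $b$ has a variance that grows like $b^3$, whereas its price in (5) grows like $b^2\log b$. We do not try to optimize $\kappa_0$. From now on $(\Phi,\Psi)$ and $\kappa\ge\kappa_0$ are fixed, and constants denoted by $C$ may depend on them.

**Corollary 2.1.** *(i) For every density $f\in\mathbb L^2(\mathbb R)$, $\mathbb E\|\tilde f-f\|^2\to0$.*

*(ii) Let $s$ be an integer with $1\le s<3m/2$. If the weak derivatives of $f$ satisfy*

$$\sum_{k=0}^s\int(1+|x|)^{2(k-s/3)_+}f^{(k)}(x)^2dx\le L, \tag{6}$$

*then $\mathbb E\|\tilde f-f\|^2\le C(s,L)\,n^{-2s/(2s+3)}$.*

Condition (6) holds for some $L$ whenever $|f^{(k)}(x)|\le C(1+|x|)^{-k-1}$ for all $k\le s$. It covers the Cauchy density, and also densities with no finite moment of any positive order.

## 3. Comparison with the best global kernel

Let $\varphi=f^*$ and $\hat\varphi(t)=n^{-1}\sum_i(1+\mathrm itY_i)e^{\mathrm itY_i}$. The estimator with Fourier transform $\lambda\hat\varphi$ has the exact risk

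$$R(\lambda)=\frac1\pi\int_0^\infty\big\{(1-\lambda)^2|\varphi|^2+\lambda^2\sigma^2\big\}dt,\qquad\sigma^2(t)=\frac{1-|\varphi(t)|^2+t^2\,\mathbb EY^2}{n}. \tag{7}$$

The estimator (2) corresponds to $\lambda(t)=K^*(ht)$. Since $\mathbb EY^2=\mathbb EX^2/3$, its risk is finite exactly when $\mathbb EX^2<\infty$. We therefore work on the classes

$$\mathcal D(B)=\{f\text{ density}:\ \|f\|^2\le B,\ \mathbb EX^2\le B\}.$$

**Proposition 3.1.** *For all $n\ge2$, $f\in\mathcal D(B)$ and $\lambda\in\mathcal S$,*

$$\mathbb E\|\tilde f-f\|^2\le R(\lambda)+C(B)\,\frac{1+\Omega(\lambda)}n .$$

### 3.1. The best bandwidth for a given kernel

**Theorem 3.1.** *Let $K$ be admissible and $\varepsilon>0$. For all $n\ge2$ and $f\in\mathcal D(B)$,*

$$\mathbb E\|\tilde f-f\|^2\le(1+\varepsilon)\inf_{h>0}\mathbb E\|\hat f_h-f\|^2+\frac{C(K,\varepsilon,B)}n .$$

Compared with (3), the benchmark is the exact risk, all bandwidths compete, the factor is arbitrarily close to one, and two moments replace eight. Moreover $\tilde f$ depends on neither $K$ nor $\varepsilon$.

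### 3.2. The best monotone filter and the optimal remainder

Let $R_n^*(f)$ be the infimum of $R(\lambda)$ over all filters with values in $[0,1]$ that are nonincreasing on $[0,\infty)$. This family contains the Gaussian, sinc and Pinsker kernels at all bandwidths. Set

$$r=e+nR_n^*(f),\qquad\rho_n(f)=n^{-1}r^{4/5}(\log r)^{3/5}.$$

**Theorem 3.2.** *For all $n\ge2$ and $f\in\mathcal D(B)$,*

$$\mathbb E\|\tilde f-f\|^2\le R_n^*(f)+C(B)\,\rho_n(f). \tag{8}$$

*Conversely, for $B\ge2$,*

$$\liminf_{n\to\infty}\ \inf_{\hat f_n}\ \sup_{f\in\mathcal D(B)}\frac{\mathbb E_f\|\hat f_n-f\|^2-R_n^*(f)}{\rho_n(f)}>0, \tag{9}$$

*where $\hat f_n$ ranges over all estimators.*

So both the power of $r$ and the power of the logarithm in (8) are optimal.

### 3.3. The exact minimax constant

For $s>0$, let $|f|_s^2=\pi^{-1}\int_0^\infty t^{2s}|f^*(t)|^2dt$, and define

$$\mathcal F(s,L,M)=\{f\text{ density}:\ |f|_s^2\le L,\ \mathbb EX^2\le M\},$$

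$$L_0=\inf\{|f|_s^2:\ f\text{ density},\ \mathbb EX^2\le M\}.$$

**Theorem 3.3.** *For all $s>0$, $M>0$ and $L>L_0$, as $n\to\infty$,*

$$\sup_{f\in\mathcal F(s,L,M)}\mathbb E\|\tilde f-f\|^2\ \sim\ \inf_{\hat f_n}\sup_{f\in\mathcal F(s,L,M)}\mathbb E\|\hat f_n-f\|^2\ \sim\ P_n,$$

*where*

$$P_n=\frac13\big[(2s+3)(L-L_0)\big]^{\frac3{2s+3}}\Big[\frac{Ms}{3\pi(s+3)\,n}\Big]^{\frac{2s}{2s+3}} .$$

The constant involves $L-L_0$ rather than $L$, because the moment constraint forces $f$ to spend part of its Sobolev norm at low frequencies. By scaling, $L_0$ is proportional to $M^{-s-1/2}$. For integer $s$, computing it is the maximal smoothing problem solved by Terrell (1990).

## 4. Proofs

In Sections 4.1–4.4, $c$ denotes constants that depend only on $(\Phi,\Psi)$.

### 4.1. A deviation lemma

Fix $j$ and drop it from the notation. A *band* is a set $I=\{a\le|t|<b\}$ with integers $1\le a<b$. Let $\langle u,v\rangle_I=(2\pi)^{-1}\mathrm{Re}\int_Iu\bar v$, and put

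$$\Theta(I)=\frac1{n(n-1)}\sum_{i\ne k}\langle\xi_i,\xi_k\rangle_I-\langle\hat\varphi,\varphi\rangle_I,\qquad\Delta(I)=\sup_{|z|\le1}\Big\{2z\Theta(I)-\frac{z^2}2\|\hat\varphi\|_I^2\Big\}\ge0 .$$

**Lemma 4.1.** *If $\kappa\ge\kappa_0$, then $\mathbb E(\Delta(I)-\hat\omega(b))_+\le c/(nb^3)$.*

*Proof.* With $Z=Y_1/T$, we have

$$\xi_1(t)=\{w(Z)+Zw'(Z)\}e^{\mathrm itZ}+\mathrm it\,Zw(Z)e^{\mathrm itZ}. \tag{10}$$

We first show that

$$\|\xi_1\|_I^2\le cb^3,\qquad\sup_{\|u\|_I=1}\mathbb E\langle\xi_1,u\rangle_I^2\le cpb^2,\qquad\sup_t|\varphi(t)|\le cp . \tag{11}$$

The first bound follows from (W3). The third is trivial for $j=0$. For $j\ge1$ it follows from $|w(x)|\le c\min(x^2,1)$ and

$$\mathbb E\min(X^2/T^2,1)\le3p, \tag{12}$$

which holds because $\min(U^2x^2,1)\ge U^2\min(x^2,1)$.

We turn to the second bound. By the Cauchy–Schwarz inequality, the first term of (10) contributes at most $cb\,\mathbb E|w(Z)+Zw'(Z)|^2\le cpb$. The second contributes at most $2\mathbb E|Zw(Z)G(Z)|^2$, where $G(z)=(2\pi)^{-1}\int_Ite^{\mathrm itz}\bar u(t)dt$ satisfies $\int|G|^2\le b^2$. Given $X_1/T=x$, the variable $Z$ is uniform between $0$ and $x$. Hence

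$$\mathbb E\big[|Zw(Z)G(Z)|^2\,\big|\,X_1/T=x\big]\le\frac{b^2}{|x|}\sup_{|z|\le|x|}|zw(z)|^2 .$$

By (W3), this is at most $cb^2$ for $j=0$ and at most $cb^2\min(x^2,1)$ for $j\ge1$. Together with (12), this proves (11).

Put $\eta_i=\xi_i-\varphi$ and

$$\bar\eta=\frac1n\sum_i\eta_i,\qquad W=\frac1{n(n-1)}\sum_{i\ne k}\langle\eta_i,\eta_k\rangle_I,\qquad V=\frac{\mathbb E\|\eta_1\|_I^2}n,\qquad\nu=\|\varphi\|_I^2+V .$$

Expanding gives

$$\Theta(I)=\langle\bar\eta,\varphi\rangle_I+W,\qquad\|\hat\varphi\|_I^2=\|\varphi\|_I^2+2\langle\bar\eta,\varphi\rangle_I+\frac{n-1}nW+\frac1{n^2}\sum_i\|\eta_i\|_I^2 .$$

By (11), $\|\eta_1\|_I^2\le cb^3$, and the covariance operator of $\eta_1$ has norm at most $cpb^2$. Its trace is $nV$. For the degenerate kernel $\langle\eta_1,\eta_2\rangle_I$, the quantities in (A3) therefore satisfy

$$G_1^2\le cpb^2\,nV,\qquad G_2\le cpb^2,\qquad G_3^2\le cpb^5,\qquad G_4\le cb^3 .$$

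For $x\ge1$, let $\alpha=\alpha(x)=pb^2x/n+b^3x^2/n^2$. By (A1)–(A3), the following hold on an event $E_x$ of probability at least $1-ce^{-x}$:

$$|\langle\bar\eta,\varphi\rangle_I|\le c\|\varphi\|_I\sqrt\alpha,\qquad|W|\le c(\sqrt{V\alpha}+\alpha),$$

$$\frac1{n^2}\sum_i\|\eta_i\|_I^2\ge V-c\sqrt{V\alpha},\qquad\hat p\ge p-\sqrt{2px/n}\ge\frac p2-\frac xn .$$

On $E_x$ we get $|\Theta(I)|\le c(\sqrt{\nu\alpha}+\alpha)$ and $\|\hat\varphi\|_I^2\ge\nu/2-c\alpha$. Thus

$$\Delta(I)\le\sup_z\{c|z|\sqrt{\nu\alpha}-z^2\nu/4\}+c\alpha\le c\,\alpha(x).$$

As $\alpha(x)\le2x^2b^3/n$, integrating the tail gives $(\mathbb E\Delta(I)^2)^{1/2}\le cb^3/n$.

Now take $x=12\log b$. On $E_x$ we have $p\le2\hat p+2x/n$, so $c\,\alpha(x)\le\hat\omega(b)$ if $\kappa_0\ge1$ is large enough. Consequently

$$\mathbb E(\Delta(I)-\hat\omega(b))_+\le(\mathbb E\Delta(I)^2)^{1/2}\,\mathbb P(E_x^c)^{1/2}\le\frac{cb^3}n\,b^{-6}.\qquad\square$$

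### 4.2. Proof of Theorem 2.1

By (W1) and the Cauchy–Schwarz inequality at each point,

$$\|\tilde f-f\|^2\le\Big\|\sum_j\overline{\chi_j}(\tilde g_j-\chi_jf)\Big\|^2\le\sum_j\|\tilde g_j-\chi_jf\|^2 . \tag{13}$$

Fix $j$ and drop it again. Write $\tilde\lambda=\lambda_{\hat Q}$ and

$$q(\lambda)=\frac1{2\pi}\int\lambda^2|\hat\varphi|^2,\qquad\ell(\lambda)=\frac1{2\pi}\int|\lambda\hat\varphi-\varphi|^2=T\,\|\hat g_\lambda-\chi f\|^2 .$$

*Step 1: the aggregation inequality.* This step is the standard argument for $Q$-aggregation; see Bellec (2018). The criterion $\Gamma$ is quadratic with quadratic part $q$. Let $\lambda\in\mathcal S_n$. The derivative of (4) at $\hat Q$ in the direction $\delta_\lambda-\hat Q$ is nonnegative, that is,

$$0\le\tfrac12\{\Gamma(\lambda)-\Gamma(\tilde\lambda)-q(\tilde\lambda-\lambda)\}+\tfrac12\Gamma(\lambda)+\mathrm{pen}(\lambda)-\int\{\tfrac12\Gamma+\mathrm{pen}\}d\hat Q .$$

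We also have $\int\Gamma\,d\hat Q=\Gamma(\tilde\lambda)+\int q(\mu-\tilde\lambda)d\hat Q(\mu)$ and

$$\int q(\mu-\lambda)d\hat Q(\mu)=q(\tilde\lambda-\lambda)+\int q(\mu-\tilde\lambda)d\hat Q(\mu).$$

It follows that

$$\Gamma(\tilde\lambda)\le\Gamma(\lambda)+\mathrm{pen}(\lambda)-\int\{\tfrac12q(\mu-\lambda)+\mathrm{pen}(\mu)\}d\hat Q(\mu).$$

Let $I_k$ be the $k$-th cell. On $\mathcal S_n$, the difference $\ell(\mu)-\Gamma(\mu)$ equals $2\sum_{k\ge1}\mu(k)\Theta(I_k)$ plus a term free of $\mu$. Hence

$$\ell(\tilde\lambda)\le\ell(\lambda)+\mathrm{pen}(\lambda)+\sup_{\mu\in\mathcal S_n}\Big\{2\sum_{k\ge1}(\mu-\lambda)(k)\,\Theta(I_k)-\tfrac12q(\mu-\lambda)-\mathrm{pen}(\mu)\Big\}.$$

*Step 2: reduction to bands.* For a given $\mu$, the consecutive points of $\{1\}\cup J(\lambda)\cup J(\mu)$ define bands. The function $\mu-\lambda$ vanishes outside them, and on each of them it is a constant in $[-1,1]$. Both $\Theta(I)$ and $\|\hat\varphi\|_I^2$ are additive in $I$. So the first two terms in the braces sum to at most $\sum\Delta(I)$ over these bands.

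The right endpoints of these bands are distinct elements of $J(\lambda)\cup J(\mu)$. Therefore

$$\ell(\tilde\lambda)\le\ell(\lambda)+2\,\mathrm{pen}(\lambda)+\sum_{1\le a<b\le n}\big(\Delta(\{a\le|t|<b\})-\hat\omega(b)\big)_+ .$$

Taking expectations and using Lemma 4.1, we obtain for all $\lambda\in\mathcal S_n$

$$\mathbb E\|\tilde g_j-\chi_jf\|^2\le R_j(\lambda)+\frac{2\kappa}{nT}\sum_{b\in J(\lambda)}\Big(p+\frac{b\log b}n\Big)b^2\log b+\frac c{nT}. \tag{14}$$

*Step 3: high frequencies.* Let $b_0$ be the largest integer in $[1,n]$ such that $b_0\log b_0\le np$. Every integer $b>b_0$ satisfies $b\log b>np$. Given $\lambda\in\mathcal S$, apply (14) to $\lambda'=\lambda\mathbb 1_{|t|<b_0}$. We have $\Omega(\lambda')\le\Omega(\lambda)$, so the sum in (14) is at most $2p\,\Omega(\lambda)$.

If $\lambda'\ne\lambda$, then $b=\max J(\lambda)>b_0$. Truncation does not increase the variance, so the last bound in (11) gives

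$$R_j(\lambda')-R_j(\lambda)\le\frac1{2\pi T}\int_{|t|<b}|\varphi|^2\le\frac{cp^2b}T\le\frac{cp\,b^2\log b}{nT}\le\frac{cp\,\Omega(\lambda)}{nT}.$$

Summing over $j$ in (13) proves (5). $\square$

### 4.3. Proof of Corollary 2.1

Let $v_j=\mathbb E|(Y/T_j)\,w_j(Y/T_j)|^2$. By (W3), $|uw_j(u)|\le c\min(|u|,1/|u|)$, so $\sum_jv_j\le c$. For $\lambda=\mathbb 1_{|t|<b}$, formula (10) shows that the $j$-th term of (5) is at most

$$\frac1{2\pi}\int_{|t|\ge b/T_j}|(\chi_jf)^*|^2+\frac{C(b+v_jb^3+b^2\log b)}{nT_j}. \tag{15}$$

For each $j$, the infimum of (15) over $b$ tends to $0$ as $n\to\infty$. Taking $b=1$ bounds it by the summable sequence $\|\chi_jf\|^2+C/T_j$. Dominated convergence gives (i).

For (ii), let $0\le l\le s$. Splitting the sum at $T_j=1+|x|$, and using (W3) and $2s/3<m$, we get

$$\sum_jT_j^{4s/3}|\chi_j^{(l)}(x)|^2\le C(1+|x|)^{2(2s/3-l)_+}.$$

By Leibniz's rule and (6), $\sum_jT_j^{4s/3}\|(\chi_jf)^{(s)}\|^2\le CL$.

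Put $k=n^{1/(2s+3)}$ and take $b=\lceil kT_j^{1/3}\rceil$ in (15). The first term is at most $k^{-2s}T_j^{4s/3}\|(\chi_jf)^{(s)}\|^2$. The second is at most $Cn^{-1}\{v_jk^3+T_j^{-1/3}k^2\log(2kT_j)\}$. The sum over $j$ is at most $C(k^{-2s}+k^3/n)$, which proves (ii). $\square$

### 4.4. Proof of Proposition 3.1

Define $\lambda^+\in\mathcal S$ by $\lambda^+(k)=\max\{\lambda(l):\ l\in\mathbb N,\ |l-k|\le A\}$. Then $\lambda(t+u)\le\lambda^+(t)$ whenever $|u|\le A$. The jumps of $\lambda^+$, and the points where $\lambda^+\ne\lambda$, lie within distance $A+1$ of $\pm(J(\lambda)\cup\{1\})$. We apply (5) with the filter $\lambda^+(\cdot/T_j)\in\mathcal S$ in the $j$-th term.

*Bias.* For $0<y<1$, let $E_y=\{(1-\lambda)^2>y\}$ and $E_y^+=\{(1-\lambda^+)^2>y\}$. Then $E_y^++[-A,A]\subset E_y$. Let $f_y$ be the function with Fourier transform $\varphi\mathbb 1_{E_y}$. By (W2), $(\chi_jf)^*=(\chi_jf_y)^*$ almost everywhere on $E_y^+$. By (W1),

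$$\sum_j\int_{E_y^+}|(\chi_jf)^*|^2\le2\pi\sum_j\|\chi_jf_y\|^2=\int_{E_y}|\varphi|^2 .$$

Integrating in $y$ shows that the sum of the squared biases is at most the squared bias in $R(\lambda)$.

*Variance.* We have $|\xi_{j,1}(T_jt)|=|\chi_j(Y_1)+Y_1\chi_j'(Y_1)+\mathrm itY_1\chi_j(Y_1)|$. By (W1) and (W3), $\sum_j|\xi_{j,1}(T_jt)|^2\le(|tY_1|+c)^2$. So the sum of the variances is at most

$$\frac1{\pi n}\int_0^\infty(\lambda^+)^2\{t^2\mathbb EY^2+C(1+t)\}dt\le\frac1\pi\int_0^\infty\lambda^2\sigma^2+\frac Cn\Big(1+\sum_{b\in J(\lambda)}b^2\Big).$$

*Penalty.* We have $\Omega(\lambda^+(\cdot/T_j))\le c(1+j)T_j^2(1+\Omega(\lambda))$. Since $p_j\le BT_j^{-2}$ for $j\ge1$, the series $\sum_j(1+j)T_jp_j$ is at most $C(B)$. $\square$

### 4.5. Proof of Theorem 3.1

The inequality $\mathbb P(|X|\le u)\le\sqrt{2u}\,\|f\|$, with $u=1/(8B)$, gives

$$\mathbb EY^2\ge1/(384B^2)\qquad\text{for }f\in\mathcal D(B). \tag{16}$$

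The function $K^*$ is real and continuous, tends to $0$, and satisfies $\int_0^\infty t^2(K^*)^2=\pi\|K'\|^2\in(0,\infty)$. Choose $t_0$ such that $(1+\varepsilon)(1-K^*)^2\ge1$ on $[t_0,\infty)$. On $[0,t_0)$, approximate $\min(1,K^*_+)$ from above by a step function $\bar k\le1$, and set $\bar k=0$ on $[t_0,\infty)$. If the steps are fine enough,

$$(1-\bar k)^2\le(1+\varepsilon)(1-K^*)^2,\qquad\int_0^\infty t^2\bar k^2\le(1+\varepsilon)\pi\|K'\|^2 .$$

The number $N$ of steps depends only on $K$ and $\varepsilon$.

Given $h>0$, let $\lambda\in\mathcal S$ equal the supremum of $\bar k(h|t|)$ on each cell $I_k$, $k\ge1$. Then $\lambda\ge\bar k(h|\cdot|)$, with equality outside at most $N+1$ cells. These cells, and the at most $2N$ jumps of $\lambda$, lie in $\{|t|\le t_0/h+1\}$. By (7),

$$R(\lambda)+\frac{C(1+\Omega(\lambda))}n\le(1+\varepsilon)\Big\{\|f-K_h\star f\|^2+\frac{\mathbb EY^2\|K'\|^2}{nh^3}\Big\}+\frac{C(1+1/h)^{5/2}}n .$$

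The expression in braces is at most $\mathbb E\|\hat f_h-f\|^2$. By (16), the last term is at most $\varepsilon\,\mathbb EY^2\|K'\|^2/(nh^3)+C/n$. Proposition 3.1 gives the result with $2\varepsilon$ in place of $\varepsilon$. $\square$

### 4.6. Proof of Theorem 3.2

**Proof of (8).** For $k\ge1$, let $S_k=\pi^{-1}\int_k^{k+1}|\varphi|^2$ and $V_k=\pi^{-1}\int_k^{k+1}\sigma^2$. By (16), $V_k\asymp k^2/n$ uniformly on $\mathcal D(B)$.

*Step 1: discretizing the frequencies.* Take a monotone filter $\lambda$ with $R(\lambda)\le R_n^*(f)+1/n\le r/n$. By monotonicity, $\sum_kk^2\lambda(k)^2\le Cr$. Replace $\lambda$ by $1$ on $[0,1)$ and by $\lambda(k)$ on $[k,k+1)$. The bias does not increase. The variance increases by at most

$$\frac Cn\Big(1+\sum_kk^2\{\lambda(k)^2-\lambda(k+1)^2\}\Big)\le\frac Cn\Big(1+\sum_kk\lambda(k)^2\Big)\le\frac{Cr^{2/3}}n,$$

where the last sum was split at $k=r^{1/3}$.

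By compactness and Fatou's lemma, some filter $\mu$ minimizes $R$ among the monotone filters that equal $1$ on $[0,1)$ and are constant on cells. Then

$$R(\mu)\le R_n^*(f)+Cr^{2/3}/n\le Cr/n. \tag{17}$$

In particular $\mu(k)\to0$.

Let $y>0$ be a value of $(\mu(k))_{k\ge1}$. Let $S$ and $V$ be the sums of $S_k$ and $V_k$ over the finite set $\{k\ge1:\mu(k)=y\}$. This set contributes $(1-y)^2S+y^2V$ to the risk. We have $y<1$, since otherwise lowering $y$ slightly would reduce the risk. So $y$ can be moved in both directions, and $(1-y)S=yV$. The contribution of the set is then $yV$, whence

$$\sum_{k\ge1}\mu(k)V_k\le R(\mu). \tag{18}$$

Moreover, replacing $y$ by $y'$ on this set increases the risk by exactly $(y'-y)^2V/(1-y)$.

*Step 2: discretizing the values.* Let $N\ge1$ be an integer. Write each value as $y=\sin^2\beta$ with $\beta\in[0,\pi/2]$. Round $\beta$ to the nearest multiple $\beta'$ of $\pi/(2N)$, downwards in case of a tie. Setting $y'=\sin^2\beta'$ defines a monotone filter $\mu'\in\mathcal S$.

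We have $|\beta'-\beta|\le\min\{\pi/(4N),\beta,\pi/2-\beta\}$. Hence $\sin\beta'\le2\sin\beta$ and $\cos\beta'\le2\cos\beta$, and

$$|y'-y|=|\sin(\beta'-\beta)|\sin(\beta'+\beta)\le\frac\pi N\sqrt{y(1-y)} .$$

By Step 1 and (18),

$$R(\mu')\le(1+\pi^2/N^2)R(\mu). \tag{19}$$

If $b\in J(\mu')$, then $\mu'(b-1)=\sin^2(l\pi/(2N))$ for some $l\in\{1,\dots,N\}$, and distinct jumps have distinct indices $l$. For $k<b$ we have $\mu(k)\ge\sin^2(l\pi/(4N))\ge l^2/(4N^2)$. So (17) and (18) give $b^3\le CrN^2/l^2$. Since $\sum l^{-4/3}<\infty$,

$$\Omega(\mu')\le C(rN^2)^{2/3}\log(rN^2).$$

Choose $N=\lceil(r/\log^3r)^{1/10}\rceil$. Then $r/N^2$ and $\Omega(\mu')$ are both at most $Cr^{4/5}(\log r)^{3/5}$. Proposition 3.1, (17) and (19) yield (8). $\square$

Both lower bounds below use the following fact. The density of $Y$ is $\int_y^\infty f(x)x^{-1}dx$ for $y>0$ and $\int_{-\infty}^yf(x)|x|^{-1}dx$ for $y<0$. Thus, for $q\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int q=0$,

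$$\text{adding }-xq'(x)\text{ to }f\text{ preserves }\textstyle\int f\text{ and adds }q\text{ to the density of }Y. \tag{20}$$

**Proof of (9).** We add to a smooth density a weak signal spread over many coordinates. The oracle gains from this signal, but an estimator that is accurate at the smooth density cannot. The argument combines the random-sign mixtures of Ingster and Suslina (2003) with the constrained-risk idea of Brown and Low (1996).

Let $f_0$ be the standard normal density and $g_0$ the corresponding density of $Y$. Fix a nonzero $q\in C_c^\infty(0,1)$ with $\int q=0$. For a small $\gamma>0$, put

$$k=\lceil n^{1/4}\rceil,\qquad z=\sqrt{\gamma\log k},\qquad q_l(y)=\Big(\frac{z\sqrt k}n\Big)^{1/2}q\big(k(y-1)-l\big),\quad0\le l<k .$$

Let $\psi_l(x)=-xq_l'(x)$. For $\epsilon\in\{-1,1\}^k$, let $u_\epsilon=\sum_l\epsilon_l\psi_l$ and $f_\epsilon=f_0+u_\epsilon$. The $\psi_l$ have disjoint supports in $[1,2]$, and $\|u_\epsilon\|_\infty^2\le Czk^{5/2}/n\to0$. So $f_\epsilon\in\mathcal D(2)$ for large $n$. With constants free of $\gamma$,

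$$\|\psi_l\|^2\asymp\frac{zk^{3/2}}n,\qquad H:=\|u_\epsilon\|^2\asymp\frac{zk^{5/2}}n,\qquad\|u_\epsilon'\|^2\le Ck^2H,\qquad d_l:=\int\frac{q_l^2}{g_0}\le\frac{Cz}{n\sqrt k}.$$

*The oracle.* By the bound on $\|u_\epsilon'\|$, at least half of the energy $H$ lies at frequencies $|t|\le C_0k$, for a constant $C_0$. Use the filter equal to $1$ on $[0,\log n]$, to $\theta\in(0,1)$ on $(\log n,C_0k]$, and to $0$ beyond. This gives

$$R_n^*(f_\epsilon)\le H-\frac{\theta H}2+C_1\frac{\theta^2k^3+\log^3n}n .$$

Take $\theta=nH/(4C_1k^3)$, which tends to $0$. For some $c_\gamma>0$ and all large $n$,

$$R_n^*(f_\epsilon)\le H-c_\gamma\frac{k^2\log k}n,\qquad\rho_n(f_\epsilon)\le C\,\frac{k^2\log k}n. \tag{21}$$

The second bound follows from $r\le e+nH$.

*An arbitrary estimator.* Let $D=\hat f_n-f_0$. We may assume that the ratio in (9) is at most $1$ at $f_0$. Since $R_n^*(f_0)\le C\log^3n/n$, this gives $\mathbb E_{f_0}\|D\|^2\le C\log^3n/n$.

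Let $\Lambda_\epsilon$ be the likelihood ratio of the sample under $f_\epsilon$ with respect to $f_0$, and put $\bar u=2^{-k}\sum_\epsilon\Lambda_\epsilon u_\epsilon$. Then

$$2^{-k}\sum_\epsilon\mathbb E_{f_\epsilon}\|D-u_\epsilon\|^2\ge H-2\,\mathbb E_{f_0}\langle D,\bar u\rangle .$$

By (20), $\mathbb E_{f_0}\Lambda_\epsilon\Lambda_{\epsilon'}=(1+\sum_l\epsilon_l\epsilon_l'd_l)^n$. With independent random signs $s_l$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\mathbb E_{f_0}\|\bar u\|^2&=\mathbb E\Big[\Big(\sum_ls_l\|\psi_l\|^2\Big)\Big(1+\sum_ls_ld_l\Big)^n\Big]\\&\le\Big(\sum_l\|\psi_l\|^4\Big)^{1/2}\exp\Big(n^2\sum_ld_l^2\Big)\le\frac{Czk^2}n\,e^{Cz^2}.\end{aligned}$$

Choose $\gamma$ so that $e^{Cz^2}\le k$. Then $|\mathbb E_{f_0}\langle D,\bar u\rangle|\le C(zk^3\log^3n)^{1/2}/n=o(k^2/n)$. Hence the risk of $\hat f_n$ at some $f_\epsilon$ is at least $H-o(k^2/n)$, uniformly in the estimator. Comparison with (21) proves (9). $\square$

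### 4.7. Proof of Theorem 3.3

Write $\mathcal F=\mathcal F(s,L,M)$ and $L_1=L-L_0$. Define $\tau$ by the first relation below; the second then follows.

$$\frac M{3\pi n}\,\frac{s\,\tau^{2s+3}}{(s+3)(2s+3)}=L_1,\qquad P_n=\frac M{3\pi n}\,\frac{s\,\tau^3}{3(s+3)} .$$

Fix a small $\varepsilon>0$.

**Upper bound.** There is a $t_0$ such that $\pi^{-1}\int_0^{t_0}t^{2s}|\varphi|^2\ge L_0-\varepsilon$ for every law with $\mathbb EX^2\le M$. Indeed, suppose not. Tightness and locally uniform convergence of characteristic functions then produce a law with $\mathbb EX^2\le M$ and $\pi^{-1}\int_0^\infty t^{2s}|\varphi|^2\le L_0-\varepsilon$. Its characteristic function is square integrable, so it has a density. This contradicts the definition of $L_0$.

Take $\lambda=1$ on $[0,t_0]$ and $\lambda(t)=(1-(t/\tau)^s)_+$ for $t>t_0$. By (7),

$$\sup_{\mathcal F}R_n^*(f)\le(L_1+\varepsilon)\tau^{-2s}+\frac M{3\pi n}\,\frac{2s^2\tau^3}{3(s+3)(2s+3)}+O\Big(\frac\tau n\Big)\le\Big(1+\frac\varepsilon{L_1}+o(1)\Big)P_n .$$

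We have $\mathcal F\subset\mathcal D(\max(M,L+1))$ and $nP_n\to\infty$. So the remainder in (8) is $o(P_n)$ uniformly on $\mathcal F$, and the upper bound follows.

**Lower bound.** *Step 1: a parametric family.* Take a near-minimizer in the definition of $L_0$, rescale it, and convolve it with a narrow Gaussian density. This gives a positive density $f_0$, with all derivatives in $\mathbb L^2$, such that

$$|f_0|_s^2\le L_0+\varepsilon L_1,\qquad M-\varepsilon<\int x^2f_0<M .$$

The corresponding density $g_0$ of $Y$ is smooth and positive away from $0$. Choose $\Lambda>0$ and $\zeta\in C_c^\infty((-\Lambda,\Lambda)\setminus\{0\})$ with $0\le\zeta\le1$, such that $a=\zeta\sqrt{g_0}$ satisfies

$$v:=\int y^2a(y)^2dy\in(M/3-\varepsilon,\ M/3).$$

Let $\tau'=(1-\varepsilon)\tau$. List as $(e_l)$ the functions $\Lambda^{-1/2}\cos(ty)$ and $\Lambda^{-1/2}\sin(ty)$ with $t\in(\pi/\Lambda)\mathbb N\cap[\varepsilon\tau',\tau')$, and let $t_l$ be the frequency of $e_l$. There are $O(\tau)$ of them. Both $(e_l)$ and $(e_l'/t_l)$ are orthonormal on $[-\Lambda,\Lambda]$. Put

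$$q_l=\frac{(ae_l)'}{t_l},\quad\psi_l(x)=-xq_l'(x),\quad u_\theta=\sum_l\theta_l\psi_l,\quad f_\theta=f_0+u_\theta,\quad g_\theta=g_0+\sum_l\theta_lq_l .$$

The leading term of $\psi_l$ is $t_l\,xa(x)e_l(x)$, and the Fourier transform of $\psi_l$ decreases rapidly away from $\pm t_l$. Hence, uniformly in $l$,

$$\|\psi_l\|^2\sim\frac{v\,t_l^2}{2\Lambda},\qquad|\psi_l|_s^2\sim\frac{v\,t_l^{2s+2}}{2\Lambda}. \tag{22}$$

Leibniz's rule and orthogonality give $\|u_\theta^{(k)}\|\le C_k\tau^{k+1}|\theta|$ for integers $k\ge0$, where $|\theta|$ is the Euclidean norm. By interpolation, $|u_\theta|_s\le C\tau^{s+1}|\theta|$.

*Step 2: the prior.* Let $\theta_l=\sqrt{\gamma_l}\,\vartheta_l$ with $\gamma_l=n^{-1}\{(\tau'/t_l)^s-1\}$. The $\vartheta_l$ are i.i.d., with a smooth, symmetric, compactly supported density of variance $1$ and Fisher information at most $1+\varepsilon$. Then $|\theta_l|\le C/\sqrt n$. On the whole support of the prior,

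$$\|g_\theta-g_0\|_\infty\le C\tau/\sqrt n\to0,\qquad\|u_\theta\|^2\le C\tau^3/n\le C_2P_n . \tag{23}$$

So $g_\theta$ is a density for large $n$. By (20), it is the density of $Y$ whenever $f_\theta\ge0$.

We check that $f_\theta\in\mathcal F$ with prior probability tending to one.

- The moment constraint holds for large $n$ by (23), since $u_\theta$ is supported in $[-\Lambda,\Lambda]$.
- Each $u_\theta(x)$ is a sum of independent centered variables whose squared bounds add up to $O(\tau^3/n)=O(n^{-2s/(2s+3)})$. Also $\|u_\theta'\|_\infty\le Cn$. Hoeffding's inequality on a grid of mesh $n^{-2}$ gives $\|u_\theta\|_\infty\to0$ in probability. Hence $f_\theta\ge0$ with probability tending to one.
- By (22) and a Riemann sum,
$$\mathbb E|u_\theta|_s^2\le(1+o(1))\frac v{\pi n}\int_0^{\tau'}t^{2s+2}\{(\tau'/t)^s-1\}dt\le(1-\varepsilon)^{2s+3}L_1+o(1).$$
The quadratic form $|u_\theta|_s^2$ has dimension $O(\tau)$ and operator norm $O(\tau^{2s+2})$. Its variance is therefore $O(\tau^{4s+5}/n^2)=O(1/\tau)$. The cross term with $f_0$ is at most $2|f_0|_{2s}\|u_\theta\|\to0$. As $\varepsilon+(1-\varepsilon)^{2s+3}<1$, we get $|f_\theta|_s^2\le L$ with probability tending to one.

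*Step 3: the Bayes risk.* Project any estimator onto the ball with center $f_0$ and squared radius $C_2P_n$. By (23), this does not increase the loss at any $f_\theta$, and it makes that loss at most $4C_2P_n$. So the maximal risk on $\mathcal F$ is at least the Bayes risk of the projected estimator in the model $(g_\theta)$, minus $o(P_n)$.

Uniformly in $\theta$, the Fisher information matrix of $g_\theta$ satisfies, for every vector $d$,

$$d^\top I(\theta)d\le(1+o(1))\Big\|\zeta\sum_ld_l\frac{e_l'}{t_l}+\frac{a'}{\sqrt{g_0}}\sum_ld_l\frac{e_l}{t_l}\Big\|^2\le(1+o(1))|d|^2 .$$

Apply (A4) to $\sum_l\theta_l\psi_l(x)$ for each $x$, and integrate in $x$. For large $n$, the Bayes risk is at least

$$\frac1{1+\varepsilon}\sum_l\frac{\|\psi_l\|^2}{n+1/\gamma_l}\ \sim\ \frac v{(1+\varepsilon)\pi n}\int_{\varepsilon\tau'}^{\tau'}t^2\{1-(t/\tau')^s\}dt .$$

The ratio of the right-hand side to $P_n$ does not depend on $n$, and it tends to $1$ as $\varepsilon\to0$. $\square$

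## 5. Appendix

In (A1)–(A3), $Z_1,\dots,Z_n$ are i.i.d., $x\ge1$, and $c$ is a universal constant.

**(A1) Bernstein's inequality.** If $\mathbb EZ_1=0$ and $|Z_1|\le b$, then with probability at least $1-2e^{-x}$,

$$\Big|\frac1n\sum_iZ_i\Big|\le\sqrt{2x\,\mathbb EZ_1^2/n}+bx/n .$$

**(A2) Lower tail of a nonnegative sum** (Maurer (2003)). If $Z_1\ge0$, then with probability at least $1-e^{-x}$,

$$\frac1n\sum_iZ_i\ge\mathbb EZ_1-\sqrt{2x\,\mathbb EZ_1^2/n}.$$

**(A3) Degenerate U-statistics** (Giné *et al.* (2000), Houdré and Reynaud-Bouret (2003)). Let $G$ be a bounded symmetric kernel with $\mathbb EG(z,Z_1)=0$ for all $z$. Put

$$G_1^2=\mathbb EG(Z_1,Z_2)^2,\qquad G_3^2=\sup_z\mathbb EG(z,Z_1)^2,\qquad G_4=\sup|G|,$$

and let $G_2$ be the norm of the integral operator with kernel $G$ on $\mathbb L^2(\mathbb P_{Z_1})$. With probability at least $1-ce^{-x}$,

$$\Big|\sum_{i\ne k}G(Z_i,Z_k)\Big|\le c\big(nG_1x^{1/2}+nG_2x+\sqrt n\,G_3x^{3/2}+G_4x^2\big).$$

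**(A4) The van Trees inequality** (Gill and Levit (1995)). Consider $n$ i.i.d. observations from a smooth parametric family with Fisher information $I(\theta)$. Let the prior have a smooth, compactly supported product density with finite information matrix $I_\Pi$. For every statistic $\delta$ and every vector $d$,

$$\mathbb E(\delta-d^\top\theta)^2\ge d^\top\big(n\,\mathbb EI(\theta)+I_\Pi\big)^{-1}d .$$
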